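# The Least Algorithmic Transport Cost of Learning a Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu and Tao bound the generalization error of a learner by its *algorithmic transport cost*, which measures how far one training example moves the law of the output. We determine how small this cost can be for an accurate learner of a single neuron under the squared loss. With $n$ examples and excess risk $\varepsilon$, the least dimension-free cost is $\Theta(\varepsilon^{-1-1/s}/n)$. Here $s=1$ for ReLU, $s=\min\{q,4\}$ for its $q$-th power, and $s=4$ for tanh, the logistic function and softplus. For $s>2$ we assume that the risk has a minimizer well inside the parameter ball. The best excess risk that the transport bound can certify, over all algorithms, is therefore $\Theta(n^{-s/(2s+1)})$. It improves with smoothness from $n^{-1/3}$ to $n^{-4/9}$ and then stops, although uniform convergence gives $n^{-1/2}$ throughout. We also prove a lower bound of order $1/(n\varepsilon^2)$ for norm-bounded ReLU networks, with a constant independent of depth and width.

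## 1 Introduction

A generalization bound controls the population risk once it is added to the training error. For a $K$-Lipschitz loss, Zhang, Liu and Tao (2018) proved
$$
\mathbb E[R(W)-R_{S_n}(W)]\le K\cdot \mathit{Opt}(D),\qquad \mathit{Opt}(D)=\mathbb E_{z\sim D}\,\mathbb W_1(P_W,P_{W|z}).\tag{1}
$$
An algorithm that ignores its data has zero cost. The strength of (1) thus depends on how small the cost can be for an algorithm that learns.

Two upper bounds are easy. In Euclidean convex problems, regularization gives excess risk $\varepsilon$ at cost $O(1/(n\varepsilon))$, so (1) certifies the rate $n^{-1/2}$. In a bounded nonconvex problem with uniform convergence at rate $n^{-1/2}$, one can discard all but $O(\varepsilon^{-2})$ examples. This costs $O(1/(n\varepsilon^2))$ and certifies only $n^{-1/3}$. For a single neuron, we find the answer up to constant factors.

| Activation | Least cost at excess risk $\varepsilon$ | Best rate certified by (1) |
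|---|---|---|
| ReLU | $\varepsilon^{-2}/n$ | $n^{-1/3}$ |
| $t_+^q$, $1\le q\le4$ | $\varepsilon^{-1-1/q}/n$ | $n^{-q/(2q+1)}$ |
| tanh, logistic, softplus, $t_+^q$ with $q\ge4$ | $\varepsilon^{-5/4}/n$ | $n^{-4/9}$ |

We make three contributions.

- We prove the lower bounds in the table for every algorithm and every metric that makes the loss Lipschitz. In particular, (1) is bounded away from zero in the worst case for every ReLU learner with excess risk $O(n^{-1/2})$.
- We give one algorithm that attains all of them. It returns the posterior mean of a subsampled empirical risk minimizer observed through Gaussian noise.
- We extend the ReLU lower bound to networks of any depth and width, with all layers trained.

Section 2 reviews earlier work, and Section 3 fixes the setting. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats deep networks, and Section 7 concludes.

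## 2 Related Works

### 2.1 Transport and Information Bounds

Russo and Zou (2016) and Xu and Raginsky (2017) control generalization by mutual information, and Raginsky et al. (2016) by Wasserstein stability. Rodríguez-Gálvez et al. (2021) show that the single-example Wasserstein bound is tighter than its full-sample and random-subset versions. Our lower bounds therefore apply to those versions too.

Haghifam et al. (2023), Livni (2023) and Attias et al. (2024) establish limitations of information bounds in stochastic convex optimization. Attias et al. and Voitovych et al. (2025) show that accurate learners can be forced to reveal $\Omega(\varepsilon^{-2})$ examples. These results do not limit (1), which attains the minimax rate in Euclidean convex problems through regularization (Shalev-Shwartz et al., 2010).

### 2.2 Lower Bounds on Stability

Chakraborty, Luo and Barber (2026) derive tradeoffs between stability and accuracy for mean estimation and nonparametric regression. The closest construction to ours is that of Yoshida and Zhang (2026). They use locally testable codes to prove earth mover sensitivity lower bounds for constraint satisfaction. Sensitivity holds the rest of the input fixed and bounds the transport cost from above, so a further argument is needed here.

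We use the fingerprinting method (Bun et al., 2014; Dwork et al., 2015) and expander codes (Sipser and Spielman, 1996). The clustering of their approximate codewords is known; see Anshu et al. (2023). Our new step places such a code in the risk of a fixed neuron, at the scale permitted by its activation.

### 2.3 Bagging and Localization

Soloff, Barber and Willett (2024) prove that bagging stabilizes any bounded Hilbert-valued algorithm. With a nonconvex loss, however, an average of good hypotheses can be bad. We condition on a Gaussian observation before averaging, an idea from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022).

## 3 Problem Setup

An algorithm maps $S_n=(Z_1,\dots,Z_n)\sim D^n$ to a possibly random $W\in\mathcal W$. We write $R$ and $R_{S_n}$ for the population and empirical risks, and $R^*=\min_{\mathcal W}R$. In (1), $z$ is a uniformly chosen training example, so $P_{W|z}=\frac1n\sum_iP_{W|Z_i=z}$.

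Let $B_r$ be the Euclidean ball of radius $r$ in $\mathbb R^d$. Until Section 6,
$$
\mathcal W=B_3,\qquad z=(x,y)\in B_1\times[-1,1],\qquad \ell(w,z)=\phi(\langle w,x\rangle,y).
$$
The function $\phi$ is continuous and $K$-Lipschitz in its first argument on $[-3,3]$. A neuron with activation $\sigma$ has $\phi(t,y)=(\sigma(t)-y)^2$. The metric is Euclidean unless stated otherwise. Symmetrization and contraction give the standard bound
$$
\mathbb E\sup_{w\in B_r}\pm\big(R(w)-R_{S_n}(w)\big)\le 2Kr/\sqrt n\qquad(r\le3).\tag{2}
$$

**Definition 1 (accuracy and least cost).** Let $\mathcal D$ be the class of distributions for which $R^*$ is attained in $B_1$. An algorithm is *$\varepsilon$-accurate* if $\mathbb ER(W)\le R^*+\varepsilon$ for all $D\in\mathcal D$. The least cost and the best certified rate are
$$
\mathit{Opt}^*(n,\varepsilon)=\sup_d\ \inf_{\varepsilon\text{-accurate algorithms}}\ \sup_{D\in\mathcal D}\mathit{Opt}(D),
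$$
$$
\mathit{Cert}^*(n)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{D\in\mathcal D}\big\{\mathbb ER_{S_n}(W)+K\cdot\mathit{Opt}(D)-R^*\big\}.
$$

Positive constants $c,C$ depend only on the loss and may change from line to line. We set $\operatorname{sgn}0=1$ and write $\operatorname{avg}_j$ for the average over an index set $I$. We use McShane's theorem in this form: a Lipschitz function from a subset of a metric space to $[-1,1]$ extends to the whole space with the same range and constant.

## 4 Lower Bounds on Algorithmic Transport Cost

We make the learner estimate many weakly biased signs. We also arrange that all good hypotheses lie in well-separated clusters. Each sign can then be read off by a function with a dimension-free Lipschitz constant.

### 4.1 Lower Bound with Lipschitz Decoders

**Lemma 1.** Let $D_0$ be finitely supported. Let $\nu_j$, $j\in I$, be signed measures of total mass zero with $\sum_j|\nu_j|\le D_0$. For $0<\beta\le1/2$, put
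$$
D_\theta=D_0+\beta\sum_j\theta_j\nu_j,\qquad\theta\in[-1,1]^I.
$$
Draw $\theta$ uniformly and train on $D_\theta^n$. Suppose that $\Lambda$-Lipschitz functions $G_j:\mathcal W\to[-1,1]$ satisfy $\mathbb E\operatorname{avg}_j\theta_jG_j(W)\ge1/5$. Then, for some $\theta$,
$$
\mathit{Opt}(D_\theta)\ge\frac{|I|}{5\Lambda\beta n}.
$$

*Proof.* The function $m_j(\theta)=\mathbb E_\theta G_j(W)$ is a polynomial. Since $\nu_j$ has mass zero, differentiating the product measure gives
$$
\partial_jm_j=\beta n\sum_z\nu_j(z)\big(\mathbb E_\theta[G_j(W)\mid z]-\mathbb E_\theta G_j(W)\big).
$$
The difference in parentheses has absolute value at most $\Lambda\mathbb W_1(P_W,P_{W|z})$. As $D_0\le2D_\theta$, we get $\sum_j|\partial_jm_j|\le2\beta n\Lambda\,\mathit{Opt}(D_\theta)$. Integration by parts yields
$$
\frac{|I|}5\le\sum_j\mathbb E[\theta_jm_j]=\sum_j\mathbb E\Big[\frac{1-\theta_j^2}2\,\partial_jm_j\Big]\le\beta n\Lambda\,\mathbb E\,\mathit{Opt}(D_\theta).\qquad\square
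$$

The decoders come from a code. Consider vectors $a_1,\dots,a_M\in\mathbb R^p$ whose first $p$ members are the standard basis. For $u\in\mathbb R^p$, write $u_i=\langle a_i,u\rangle$ for all $i\le M$. Call a real number $t$ *bad* if $||t|-1|>1/20$, and let $\operatorname{def}(u)$ be the fraction of $u_1,\dots,u_M$ that are bad.

**Lemma 2.** There are absolute constants $\gamma,\delta,C_0>0$ with the following property. For every large even $k$, with $p=7k/2$ and $M=4k$, there are such vectors and a set $I\subset[p]$ of size $M/8$ satisfying:

1. We have $\|a_i\|_1\le11$ and $\sum_{i\le M}|u_i|\le4\|u\|_1$. Each coordinate occurs in at most six $a_i$ with $i>p$.
2. Every sign pattern on $I$ extends to a vector $u$ with $u_i\in\{\pm1\}$ for all $i\le M$.
3. There is a map $G:\{\operatorname{def}\le\delta\}\to\{\pm1\}^I$ such that $G(u)\ne G(u')$ implies $\|u-u'\|\ge\sqrt{\gamma k}$. Whatever values in $[-1,1]^I$ are assigned to $G$ elsewhere,
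$$
\operatorname{avg}_j|G_j(u)-\operatorname{sgn}u_j|\le\tfrac1{10}+C_0\operatorname{def}(u)\quad\text{for all }u.\tag{3}
$$

*Proof.* Randomly match the half-edges of $k$ variables of degree 6 to those of $k/2$ checks of degree 12. Expose the edges of a set of $j\le k/2$ variables one at a time. Each reaches a previously reached check with conditional probability at most $24j/k$. So the probability that some set of size $j$ has fewer than $4j$ neighbors is at most
$$
\binom kj2^{6j}(24j/k)^{2j}\le(Cj/k)^j.
$$
For a small $\gamma\le1/2$, the sum over $1\le j\le\gamma k$ is below one. Fix a multigraph with no such set. Counting edges shows that a set of $j\le\gamma k$ variables is joined to at least $2j$ checks by exactly one edge each.

Give each check five new coordinates, and associate to it the linear form
$$
\tfrac12(\text{sum of its twelve variables, with multiplicity})-(\text{sum of its five new coordinates}).
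$$
These forms are $a_{p+1},\dots,a_M$, and (1) of the lemma follows.

On sign vectors each form is an integer. It is odd exactly when the check is *satisfied*, meaning that the product of its twelve variables is 1. In that case the new coordinates can be chosen to make it $\pm1$. The assignments satisfying all checks form a binary linear code of dimension at least $k/2$. Take $I$ to be $k/2$ coordinates on which this code is unrestricted. This proves the second claim.

Suppose that neither a check's form nor any of its coordinates is bad at $u$. Its value at $\operatorname{sgn}u$ is then an integer within $12/20$ of $\pm1$, so the check is satisfied. Hence $\operatorname{sgn}u$ violates at most $6M\operatorname{def}(u)=24k\operatorname{def}(u)$ checks.

Set $\delta=\gamma/2000$. Let $u,u'$ have defect at most $\delta$, and let their signs differ on $j$ of the original $k$ variables. A check joined to these variables by exactly one edge is violated by one of the two sign vectors. Therefore
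$$
j\le48\delta k\qquad\text{or}\qquad j>\gamma k.
$$
Since $96\delta\le\gamma$, the first alternative is an equivalence relation. Choose a representative of each class, and let $G$ return its signs on $I$.

Vectors in different classes have at least $(\gamma-8\delta)k$ coordinates with opposite signs and magnitudes at least $19/20$. Their distance is thus at least $\sqrt{\gamma k}$. The left side of (3) is at most $192\delta\le1/10$ when $\operatorname{def}(u)\le\delta$, and at most 2 otherwise. Take $C_0=2/\delta$. $\square$

### 4.2 Lower Bound with Double Wells

To enforce the code, the risk must penalize a linear form for being far from both of two values. We need a well of width $h$ and depth $h^s$. An extra coordinate $b$ acts as a bias.

**Definition 2 (double well).** Let $s\ge1$ and $|r|<9/10$. Suppose that for each small $h>0$ we have a finitely supported distribution $Q_h$ of $(x_0,x_1,y)\in[-1,1]^3$, a signed measure $\nu_h$ of mass zero with $|\nu_h|\le Q_h$, and a number $m_h$. For $b=r+h^{s/2}\alpha\in[-3,3]$ and $t=hu\in[-1,1]$, put
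$$
\psi_h(\alpha,u)=h^{-s}\Big(\int\phi(x_0b+x_1t,y)\,dQ_h-m_h\Big),\qquad
\chi_h(\alpha,u)=h^{-1}\int\phi(x_0b+x_1t,y)\,d\nu_h.
$$
These form a *double well of order $s$* if:

(a) $c(\alpha^2+|u|^s)-C\le\psi_h\le C(1+\alpha^2+|u|^s)$ and $|\chi_h|\le C|u|$.

(b) As $h\to0$, $\psi_h\to\psi$ and $\chi_h\to-c_1u$ locally uniformly. Here $c_1>0$, and $\psi\ge0$ is continuous and vanishes exactly at two points $(\alpha_0,\pm1)$.

**Theorem 1.** Suppose that a neuron has a double well of order $s$ and that $\sigma(t)-\sigma(-t)$ is strictly increasing. For each small $\varepsilon$ there is a dimension $d=O(\varepsilon^{-2/s})$ in which, for every $n$, every $\varepsilon$-accurate algorithm satisfies
$$
K\cdot\mathit{Opt}(D)\ge\frac c{n\,\varepsilon^{1+1/s}}
$$
for some $D\in\mathcal D$. This holds, with the same $c$, for every metric on $\mathcal W$ and every $K$ for which the loss is $K$-Lipschitz.

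*Proof.* We choose small constants $\omega,c_2,\mu$ in that order, and then take $h$ small. Apply Lemma 2 with the largest even $k\le c_2h^{-2}$, and let $d=p+1$. For $w=(w_0,v)$, set
$$
b=\tfrac9{10}w_0=r+h^{s/2}\alpha,\qquad u=v/(33h).
$$
On $B_3$ we have $|b|\le3$ and $|hu_i|\le1$.

*Step 1: the distributions.* The map
$$
T_i(x_0,x_1,y)=\big((\tfrac9{10}x_0,\tfrac1{33}x_1a_i),\,y\big)
$$
produces an example with $\|x\|\le1$ and $\langle w,x\rangle=x_0b+x_1hu_i$. Let $\omega_i=1$ for $i\le p$ and $\omega_i=\omega$ otherwise, and put $\Omega=\sum_i\omega_i\in[7M/8,M]$. Using $T_i$ also for the pushforward, define $D_\theta$ as in Lemma 1 with
$$
D_0=\Omega^{-1}\sum_i\omega_iT_iQ_h,\qquad\nu_j=\Omega^{-1}T_j\nu_h,\qquad\beta=\mu h^{s-1}/c_1.
$$
The rescaled risk is
$$
\mathcal R(w):=\Omega h^{-s}(R(w)-m_h)=\sum_{i\le M}\omega_i\psi_h(\alpha,u_i)+\frac\mu{c_1}\sum_{j\in I}\theta_j\chi_h(\alpha,u_j).
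$$
Take $\alpha=\alpha_0$, and extend the signs of $\theta$ by Lemma 2. For small $c_2$ this point is in $B_3$. By (b), uniformly in $\theta$,
$$
\min\mathcal R\le-\mu\sum_{j\in I}|\theta_j|+o(M).\tag{4}
$$

*Step 2: every $D_\theta$ is in $\mathcal D$.* For small $\mu$, condition (a) gives
$$
\psi_h-\mu|\chi_h|/c_1\ge c(\alpha^2+|u|^s)-C,
$$
with constants independent of $\mu$ and $\omega$. By (4), a minimizer therefore has $|\alpha|\le C$.

At a minimizer, let $j\le p$ attain $T=\|u\|_\infty$, and replace $v_j$ by zero. The new point is in $B_3$. The terms with index $j$ decrease by at least $cT^s-C$. At most six other terms change, and each increases by at most $\omega C(1+(11T)^s)$. For small $\omega$, minimality forces $T\le C$.

Thus $\|v\|^2\le Ch^2k\le Cc_2$ and $|w_0|\le\frac{10}9|r|+o(1)$. For small $c_2$, the minimizer lies in $B_1$.

*Step 3: a pointwise inequality.* Let $A=\max\{160,C_0/\omega\}$. For small $\mu$, and then small $h$, all admissible scalars $\alpha,u$ and all $|\vartheta|\le1$ satisfy
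$$
\psi_h(\alpha,u)+\frac\mu{c_1}\vartheta\chi_h(\alpha,u)\ge\mu\Big(-\vartheta\operatorname{sgn}u+A\,\mathbf 1\{u\text{ is bad}\}-\frac1A\Big).\tag{5}
$$
To see this, consider three regions.

- Outside a fixed compact set, (a) gives $\psi_h\ge c(1+|u|)$. All other terms are $O(\mu(A+|u|))$.
- Inside that set, where $||u|-1|\ge1/(2A)$, the limit $\psi$ is bounded away from zero. All other terms are $O(\mu)$.
- In the remaining region, $u$ is not bad, $\psi_h\ge-o(1)$, and $|\chi_h/c_1+\operatorname{sgn}u|\le1/(2A)+o(1)$.

*Step 4: the decoders.* Let $d_\ell(w,w')=\sup_z|\ell(w,z)-\ell(w',z)|$ and $\bar\sigma(t)=\sigma(t)-\sigma(-t)$. Comparing the examples $(\pm x,\pm1)$ gives
$$
d_\ell(w,w')\ge|\bar\sigma(\langle w,x\rangle)-\bar\sigma(\langle w',x\rangle)|.
$$
Set $G(w)=G(u)$ when $\operatorname{def}(u)\le\delta$. If $G(w)\ne G(w')$, then $\|w-w'\|\ge33h\sqrt{\gamma k}\ge c$. Take $x$ to be the unit vector along $w-w'$. Since $\bar\sigma$ is continuous and strictly increasing, $d_\ell(w,w')$ is bounded below by a positive constant.

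Each $G_j$ therefore extends to a function $\mathcal W\to[-1,1]$ that is $C$-Lipschitz for $d_\ell$. It is $CK$-Lipschitz for any metric in the statement.

Sum (5) with weights $\omega_i$, taking $\vartheta=\theta_i$ on $I$ and $\vartheta=0$ elsewhere. Then subtract (4) and use (3):
$$
\begin{aligned}
\mathcal R(w)-\min\mathcal R&\ge\mu\Big(\sum_{j\in I}(|\theta_j|-\theta_j\operatorname{sgn}u_j)+C_0M\operatorname{def}(u)-\frac{2M}A\Big)\\
&\ge\mu|I|\Big(\operatorname{avg}_j\big(|\theta_j|-\theta_jG_j(w)\big)-\frac15\Big).
\end{aligned}
$$
Choose $h$ so that $\varepsilon=\mu h^s/80$. Accuracy bounds the expectation of the left side by $\Omega\mu/80\le\mu|I|/10$. Since $\mathbb E|\theta_j|=1/2$, we get $\mathbb E\operatorname{avg}_j\theta_jG_j(W)\ge1/5$. Lemma 1 now gives
$$
K\cdot\mathit{Opt}(D_\theta)\ge\frac{ck}{\beta n}\ge\frac{c}{nh^{s+1}}
$$
for some $\theta$. $\square$

**Remark 1.** The theorem covers the discrete metric. It therefore also applies to the total variation, mutual information, Hellinger and $\chi^2$ bounds of Zhang, Liu and Tao.

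### 4.3 Double Wells for Standard Activations

**Lemma 3.** The activation $t_+^q$, $q\ge1$, has a double well of order $\min\{q,4\}$. Tanh, the logistic function and softplus have double wells of order 4.

*Proof.* Write $\phi_y=\phi(\cdot,y)$. In each case we choose $r$ so that $\sigma$ is smooth near $r$, $\sigma'(r)>0$ and $|\sigma(r)|<1$.

For small $\kappa>0$, let $Q^y$ give mass $\kappa/2$ to each of $(1,\pm\kappa,y)$ and mass $1-\kappa$ to $(1,0,y')$, where $\kappa y+(1-\kappa)y'=\sigma(r)$. Up to an additive constant, its risk is
$$
(\sigma(b)-\sigma(r))^2+E_y(b,t),\qquad E_y(b,t)=\tfrac\kappa2\big[\phi_y(b+\kappa t)+\phi_y(b-\kappa t)-2\phi_y(b)\big].
$$
Since $\sigma$ is nondecreasing and locally Lipschitz, the first term is comparable to $(b-r)^2$ on $[-3,3]$.

Fix a small $\rho>0$, and take $\kappa\le\rho$ small. If $|b-r|>\rho$, then $|E_y|\le C\kappa^2$ is at most half of the first term. If $|b-r|\le\rho$, then for some $\zeta\in[r-2\rho,r+2\rho]$,
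$$
E_y(b,t)=\frac{\kappa^3}2\phi_y''(b)\,t^2+\frac{\kappa^5}{24}\phi_y^{(4)}(\zeta)\,t^4.\tag{6}
$$

Let $\nu_h$ give opposite masses of size $\kappa/4$ to the points $(1,\pm\kappa,y)$. Below we always have $y\to y_0\ne\sigma(r)$. Thus $|\chi_h|\le C|u|$ and $\chi_h\to\pm\frac12\kappa^2\phi_{y_0}'(r)u$, with a nonzero coefficient. Choose the sign to make it negative. It remains to construct $\psi_h$.

*Case 1: $\sigma(t)=t_+^s$ with $1\le s<4$.* Take $r=1/2$ and $y=y_0$, where
$$
y_0=0\ \ (s<2),\qquad y_0=2^{-s}\,\frac{2s-1}{s-1}\ \ (s\ge2).
$$
The second choice makes $\phi_{y_0}''(r)=0$. So (6) is $O(\kappa^3t^2)$ for $s<2$, and $O(\kappa^3(|b-r|t^2+t^4))$ for $s\ge2$. In both cases $|E_{y_0}|\le C\kappa((b-r)^2+|t|^s)$ everywhere, and $E_{y_0}=o(h^s)$ for bounded $(\alpha,u)$.

The function $2(v-1)_+^s-v^s$ has a unique minimizer $v_s\ge1$ on $[0,\infty)$, because its derivative changes sign once. Put $\lambda=2/v_s$. Let $Q_h$ be the equal mixture of $Q^{y_0}$ and the uniform distribution on the four points
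$$
(-\lambda h,\pm1,-1),\qquad(0,\pm1,\tfrac12).
$$
Up to a constant, this uniform distribution has risk
$$
\frac{h^s}4\Big[2\sum_\pm(\pm u-\lambda b)_+^s-|u|^s\Big]+\frac{h^{2s}}4\Big[\sum_\pm(\pm u-\lambda b)_+^{2s}+|u|^{2s}\Big].
$$
The first bracket lies between $|u|^s/2-C$ and $C(1+|u|^s)$. The second term is nonnegative, and it is at most $Ch^s(1+|u|^s)$ because $|hu|\le1$. This proves (a) for small $\kappa$. The limit is, up to a constant,
$$
\tfrac12\sigma'(r)^2\alpha^2+\tfrac18\big[2(|u|-1/v_s)_+^s-|u|^s\big].
$$
Its only minimizers are $(0,\pm1)$. Absorbing its minimum into $m_h$ proves (b).

*Case 2: the remaining activations.* We need $r$ and $y_0\in(-1,1)$ with
$$
\sigma''(r)\ne0,\qquad\phi_{y_0}''(r)=0,\qquad\phi_{y_0}^{(4)}(r)>0.
$$
The middle condition says that $y_0=\sigma+\sigma'^2/\sigma''$ at $r$. The formula $\phi_y^{(4)}=6\sigma''^2+8\sigma'\sigma'''+2(\sigma-y)\sigma^{(4)}$ verifies the following choices.

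| Activation | $r$ | $y_0$ | $\phi_{y_0}^{(4)}(r)$ |
|---|---|---|---|
| $\tanh t$ | $\frac12\log\frac73$ | $-\frac{13}{20}$ | $48(\frac25)^2(\frac{21}{25})^2$ |
| $(1+e^{-t})^{-1}$ | $\log\frac73$ | $\frac7{40}$ | $\frac34(\frac25)^2(\frac{21}{25})^2$ |
| $\log(1+e^t)$ | $-\log2$ | $\frac12+\log\frac32$ | $\frac{46}{81}$ |
| $t_+^q$, $q\ge4$ | $\frac12$ | $2^{-q}\frac{2q-1}{q-1}$ | $2^{5-2q}q^2(2q-1)(3q-5)$ |

Take $\rho$ small enough that $\phi_{y_0}^{(4)}>0$ on $[r-2\rho,r+2\rho]$. Let $Q_h=Q^y$ with $y=y_0+\lambda h^2$, where $\lambda$ is chosen after $\kappa$. For $|b-r|\le\rho$ and small $h$, (6) bounds the rescaled risk below by
$$
c\alpha^2-C\kappa^3(|\alpha|+|\lambda|)u^2+c\kappa^5u^4,
$$
with $c,C$ independent of $\kappa$ and $\lambda$. For small $\kappa$, the quadratic part in $(|\alpha|,u^2)$ is positive definite, since $\kappa^6\ll\kappa^5$. This gives the lower bound in (a), and (6) also gives the upper bound. For $|b-r|>\rho$, both the risk and $(b-r)^2+t^4$ lie between positive constants, so (a) holds there too.

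The limit is
$$
\sigma'(r)^2\alpha^2+\frac{\kappa^3}2\phi_{y_0}'''(r)\,\alpha u^2+\frac{\kappa^5}{24}\phi_{y_0}^{(4)}(r)\,u^4-\kappa^3\lambda\sigma''(r)\,u^2.
$$
This is a strictly convex quadratic function of $(\alpha,u^2)$. The second coordinate of its unconstrained minimizer is a nonzero multiple of $\lambda$. Choose $\lambda$ to make that coordinate 1, and absorb the minimum into $m_h$. $\square$

## 5 Upper Bound via Localized Bagging

### 5.1 An Algorithm with Small Transport Cost

**Definition 3 (smoothness).** For $1\le s\le4$, the loss is *$s$-smooth with constant $L$* if its $t$-derivatives through order $\lceil s\rceil-1$ are jointly continuous and
$$
|\phi(t,y)-T_{a,y}(t)|\le L|t-a|^s\qquad(a,t\in[-3,3]).
$$
Here $T_{a,y}$ is the Taylor polynomial of degree $\lceil s\rceil-1$ at $a$.

Fix an integer $1\le m\le n/2$ and $\tau\in(0,1]$. The algorithm has three steps.

1. Arrange $mN$ of the examples in $m$ rows of length $N=\lfloor n/m\rfloor$. Select one example from each row, using a uniform $J\in[N]^m$.
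2. Let $V=V_J$ minimize the empirical risk of the selected examples over $B_1$, by a fixed measurable rule. Draw $U=V+\tau g$ with $g\sim\mathcal N(0,I_d)$.
3. Return $W=\mathbb E[V\mid U,S_n]$.

The last step is a finite weighted average of the points $V_J$. It needs no knowledge of $D$.

**Theorem 2.** Let $\phi$ be $s$-smooth with constant $L$. For every $d$ and every $D\in\mathcal D$, the algorithm satisfies
$$
\mathit{Opt}(D)\le\frac{34\sqrt m}{n\tau},\qquad\mathbb ER(W)-R^*\le\frac{4K}{\sqrt m}+8L(3\tau)^s.
$$

*Proof. The cost.* Fix $S_n$. Put $\widetilde V_J=(1,V_J)$, and let $\rho$ be the density of $\tau g$. For a law $\pi$ of $J$, define
$$
F_\pi(u)=\mathbb E_{J\sim\pi}\big[\widetilde V_J\,\rho(u-V_J)\big]=\big(f_\pi(u),\,f_\pi(u)w_\pi(u)\big).
$$
Let $P_\pi$ be the law of $w_\pi(U)$ when $U$ has density $f_\pi$. Note that $\|w_\pi\|\le1$. A maximal coupling of two such densities gives
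$$
\mathbb W_1(P_\pi,P_{\pi'})\le\int|f_\pi-f_{\pi'}|+\int f_\pi\|w_\pi-w_{\pi'}\|\le3\int\|F_\pi-F_{\pi'}\|.\tag{7}
$$
The last step uses $f\|w-w'\|\le\|fw-f'w'\|+|f-f'|$.

Write $F$ for the function belonging to the uniform law. Use superscripts $ab$ and $-ab$ for that law conditioned on $J_a=b$ and on $J_a\ne b$. Then
$$
F-F^{-ab}=(F^{ab}-F)/(N-1).
$$
The law $P^{-ab}$ does not depend on the example $Z_{ab}$. Compare both $P_{W|Z_{ab}}$ and $P_W$ with $\mathbb EP^{-ab}$. Convexity of $\mathbb W_1$, the triangle inequality and (7) give
$$
\mathit{Opt}(D)\le\frac2n\sum_{a,b}\mathbb E\,\mathbb W_1(P_{W|S_n},P^{-ab})\le\frac{12}n\,\mathbb E\Big[\frac1N\sum_{a,b}\int\|F^{ab}-F\|\Big].\tag{8}
$$

Again fix $S_n$. Let $e_{ab}(u)$ be the unit vector along $F^{ab}(u)-F(u)$, or zero if this difference vanishes. Define
$$
\Xi(u,J)=\sum_{a=1}^m\Big(e_{aJ_a}(u)-\frac1N\sum_be_{ab}(u)\Big).
$$
The bracket in (8) equals $\mathbb E\langle\widetilde V_J,\Xi(U,J)\rangle$, which is at most $\sqrt2\,\mathbb E\|\Xi(U,J)\|$.

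For fixed $u$, the summands of $\Xi$ are independent and centered, so $\mathbb E\|\Xi(u,J)\|\le\sqrt m$. Changing one $J_a$ changes the norm by at most 2. The bounded differences inequality gives
$$
\log\mathbb E\exp\big(\lambda(\|\Xi(u,J)\|-\sqrt m)\big)\le\lambda^2m/2\qquad(\lambda>0).
$$
The relative entropy of $P_{U,J}$ with respect to $\mathcal N(0,\tau^2I_d)\times P_J$ is at most $1/(2\tau^2)$. By the Donsker–Varadhan inequality,
$$
\mathbb E\|\Xi(U,J)\|\le\sqrt m+\inf_{\lambda>0}\Big(\frac1{2\lambda\tau^2}+\frac{\lambda m}2\Big)\le\frac{2\sqrt m}\tau.
$$
Substitution in (8) proves the first claim.

*The risk.* The selected examples are i.i.d., so (2) gives $\mathbb ER(V)-R^*\le2K/\sqrt m$. Let
$$
\Delta=V-W=-\tau\big(g-\mathbb E[g\mid U,S_n]\big).
$$
Then $\mathbb E[\Delta\mid U,S_n]=0$. For $\|x\|\le1$, conditional Jensen gives $\|\langle\Delta,x\rangle\|_{L^s}\le2\cdot3^{1/4}\tau\le3\tau$.

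For $\xi\in[-1,2]$, the point $W+\xi\Delta$ lies in $B_3$. Hence
$$
\Phi(\xi):=\mathbb ER(W+\xi\Delta)-R^*\ge0.
$$
Expand the loss on a fresh example around $\langle W,x\rangle$. This gives a polynomial $T$ of degree at most three with
$$
|\Phi(\xi)-T(\xi)|\le L(3\tau)^s|\xi|^s.
$$
It has no linear term, because $\Delta$ is conditionally centered. Every such polynomial satisfies
$$
T(0)=2T(1)-\tfrac13T(2)-\tfrac23T(-1).
$$
Since $\Phi(2)\ge0$ and $\Phi(-1)\ge0$,
$$
\Phi(0)\le2\Phi(1)+\big(2+\tfrac{16}3+\tfrac23\big)L(3\tau)^s.
$$
This is the second claim. $\square$

**Remark 2.** For $s\le2$, the polynomial $T$ is constant, so only $\xi\in[0,1]$ is needed. Minimizing over $B_3$ in the second step then gives the theorem for all distributions, with different constants.

### 5.2 Exact Rates

**Corollary 1.** Let $s=\min\{q,4\}$ for $\sigma(t)=t_+^q$, $q\ge1$, and let $s=4$ for tanh, the logistic function and softplus. For $C/\sqrt n\le\varepsilon\le c$ and all large $n$,
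$$
\mathit{Opt}^*(n,\varepsilon)=\Theta\Big(\frac1{n\,\varepsilon^{1+1/s}}\Big),\qquad\mathit{Cert}^*(n)=\Theta\big(n^{-s/(2s+1)}\big).
$$
For $s\le2$, the same holds with $\mathcal D$ replaced by all distributions.

*Proof.* Each of these squared losses is $s$-smooth. Apply Theorem 2 with $m=\lceil(8K/\varepsilon)^2\rceil$ and $\tau=\frac13(\varepsilon/(16L))^{1/s}$. This gives the upper bound on $\mathit{Opt}^*$. Theorem 1 and Lemma 3 give the lower bound.

Taking $\varepsilon=n^{-s/(2s+1)}$ and using (2) bounds $\mathit{Cert}^*$ from above. For the converse, let $\varepsilon=c'n^{-s/(2s+1)}$ with $c'$ small, and work in the dimension from Theorem 1. Suppose an algorithm has certificate at most $\varepsilon$ on all of $\mathcal D$. By (1), it is $\varepsilon$-accurate. Theorem 1 then gives a distribution with $K\cdot\mathit{Opt}(D)\ge3\varepsilon$. By (2), its certificate there is at least $3\varepsilon-6K/\sqrt n>\varepsilon$, a contradiction.

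The final claim follows from Remark 2, since enlarging $\mathcal D$ preserves the lower bounds. $\square$

**Remark 3.** The two proofs explain why the rate stops improving at $s=4$. In Theorem 2, nonnegativity of the excess risk controls the quadratic and cubic Taylor terms. A quartic term can form a nonnegative double well, and Theorem 1 turns that well into a code.

## 6 Application: Transport Cost in Deep Learning

Zhang, Liu and Tao argue that contraction across layers makes generalization improve with depth. He and Goldfeld (2024) study such contraction in stochastic networks. We show that, for deterministic ReLU networks, depth does not reduce the order of the transport cost that accurate learning requires.

Let $\sigma(t)=t_+$, and consider
$$
f_W(x)=W_{H+1}\,\sigma(W_H\cdots\sigma(W_1x)),\qquad\|W_l\|_F\le1,
$$
with $H\ge1$ hidden layers of arbitrary positive widths. For $\|x\|\le1$ and $y=\pm1$, the hinge loss is $1-yf_W(x)$. It is 1-Lipschitz for the metric $\sum_l\|W_l-W_l'\|_F$, which we use throughout this section.

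**Theorem 3.** There is an absolute $c>0$ such that, for $\varepsilon\le c$ and some $d=O(\varepsilon^{-2})$, the following holds for all depths and widths. Every algorithm with expected excess risk at most $\varepsilon$ on all distributions has
$$
\mathit{Opt}(D)\ge\frac c{n\varepsilon^2}
$$
for some $D$.

*Proof.* Take the vectors of Lemma 2, with $k$ chosen below, and let $d=p+1$. For a small absolute constant $\eta$, set
$$
h=\eta/\sqrt p,\qquad\lambda=\eta^{3/2},\qquad\beta=\lambda/(8+20C_0).
$$
Choose $\eta$ so that $18\lambda/\eta\le1/2$ and $\eta^2\le\beta/10$. Extend each $G_j$ to $\mathbb R^p$ with Lipschitz constant $2/\sqrt{\gamma k}$.

*Step 1: the distributions.* Consider three groups of weighted examples.

- The input $(h,0)$ has label $+1$ and weight 1.
- For each $i\le M$, the inputs $\pm(h,a_i)$ and $\pm(-h,a_i)$ have label $-1$. The inputs $\pm(0,a_i)$ and $\pm(h,0)$ have label $+1$. Each has weight $\lambda/M$.
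- For $j\in I$ and $\xi,y\in\{\pm1\}$, the input $(0,\xi e_j)$ with label $y$ has weight $(1+\beta\theta_j\xi y)/(2|I|)$.

Divide the inputs by 12 and the weights by $\Omega=3+8\lambda$. The resulting $D_\theta$ has the form required by Lemma 1. Define the linear functional
$$
\mathcal F(f)=\frac{12\Omega}h\,\mathbb E_{D_\theta}[-yf(x)].
$$

*Step 2: one neuron.* For a unit vector $w=(b,hu)$, let $F(w)=\mathcal F(\sigma(\langle w,\cdot\rangle))$. The identity $|t+b|+|t-b|-|t|-|b|=||t|-|b||$ gives
$$
F(w)=-b_++\frac\lambda M\sum_i\big||u_i|-|b|\big|-\beta\operatorname{avg}_j\theta_ju_j.
$$
Put $P=\frac1M\sum_i||u_i|-1|$. Then $1+F(w)\ge\lambda P-\beta\operatorname{avg}_j\theta_ju_j$. Also, $\operatorname{def}(u)\le20P$ and $\operatorname{avg}_j|u_j-\operatorname{sgn}u_j|\le8P$. Writing $G_j(w)=G_j(u)$, we obtain from (3) that
$$
1+F(w)\ge-\beta\big(\operatorname{avg}_j\theta_jG_j(w)+\tfrac1{10}\big).\tag{9}
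$$

Let $u^*$ extend the signs of $\theta$ as in Lemma 2, and put $w^*=(1,hu^*)/\sqrt{1+\eta^2}$. Every architecture realizes this neuron along a path of unit weights. It satisfies
$$
1+F(w^*)=1-\frac{1+\beta\operatorname{avg}_j|\theta_j|}{\sqrt{1+\eta^2}}\le-\beta\big(\operatorname{avg}_j|\theta_j|-\tfrac1{10}\big).\tag{10}
$$

*Step 3: a general network.* Let $w_\iota$ be the rows of $W_1$ and $\hat w_\iota=w_\iota/\|w_\iota\|$. Zero rows contribute zero below. With entrywise positive parts and absolute values, put
$$
\pi=(W_{H+1})_+\cdots(W_2)_+,\qquad\bar\pi=|W_{H+1}|\cdots|W_2|.
$$
Both row vectors have norm at most one. Set $q_\iota=\pi_\iota\|w_\iota\|$ and $q'_\iota=(\bar\pi_\iota-\pi_\iota)\|w_\iota\|$. These are nonnegative, and $\sum_\iota(q_\iota+q'_\iota)\le1$ by Cauchy–Schwarz. We claim that
$$
0\le e(x):=\sum_\iota q_\iota\sigma(\langle\hat w_\iota,x\rangle)-f_W(x)\le\sum_\iota q'_\iota\sigma(\langle\hat w_\iota,x\rangle).\tag{11}
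$$

Let $z_l$ be the output of layer $l$. Let $z_l^+$ and $\bar z_l$ be its versions when all weights after the first layer are replaced by their positive parts and absolute values. Monotonicity gives $z_l\le z_l^+\le\bar z_l$. If $z_{l-1}^+-z_{l-1}\le\bar z_{l-1}-z_{l-1}^+$, then
$$
z_l^+-z_l\le(W_l)_+(z_{l-1}^+-z_{l-1})+(W_l)_-z_{l-1}\le\bar z_l-z_l^+.
$$
Induction from $l=1$ proves (11).

In $\mathcal F(e)$, the examples with label $+1$ in the first two groups contribute nonpositively. The untilted weights in the third group cancel. Bound the remaining terms by (11). A unit vector $\hat w_\iota=(b,hu)$ has $\|u\|_1\le p/\eta$, so it contributes at most
$$
q'_\iota\Big(\frac{2\lambda}M\sum_i(|u_i|+1)+\beta\operatorname{avg}_j|u_j|\Big)\le\frac{18\lambda}\eta\,q'_\iota\le\frac{q'_\iota}2.
$$
It follows that $1+\mathcal F(f_W)\ge\sum_\iota q_\iota(1+F(\hat w_\iota))$.

Define $\mathcal G_j(W)=\sum_\iota q_\iota G_j(\hat w_\iota)\in[-1,1]$. By (9) and (10),
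$$
R(W)-R^*\ge\frac{\beta h}{12\Omega}\Big(\operatorname{avg}_j\big(|\theta_j|-\theta_j\mathcal G_j(W)\big)-\frac15\Big).
$$
Take the largest even $k$ with $\varepsilon\le\beta h/(120\Omega)$. Then $k=\Theta(\varepsilon^{-2})$, and accuracy implies $\mathbb E\operatorname{avg}_j\theta_j\mathcal G_j(W)\ge1/5$.

*Step 4: the Lipschitz constant.* On the unit sphere, $G_j$ has Lipschitz constant $L_0=2/(h\sqrt{\gamma k})$, which is absolute. The function $w\mapsto\|w\|G_j(w/\|w\|)$ is therefore $(1+2L_0)$-Lipschitz, and its absolute value is at most $\|w\|$. Cauchy–Schwarz gives
$$
|\mathcal G_j(W)-\mathcal G_j(W')|\le\|\pi(W)-\pi(W')\|+(1+2L_0)\|W_1-W_1'\|_F.
$$
Telescoping bounds the first term by $\sum_{l\ge2}\|W_l-W_l'\|_F$. Lemma 1 now yields $\mathit{Opt}(D_\theta)\ge ck/n$ for some $\theta$. $\square$

**Remark 4.** The dependence on $n$ and $\varepsilon$ is optimal at each fixed depth. This class has Rademacher complexity $O(\sqrt{H/m})$ on $m$ examples (Golowich et al., 2018, Theorem 1). When $n\ge CH/\varepsilon^2$, empirical risk minimization on $m=O(H/\varepsilon^2)$ examples thus has excess risk at most $\varepsilon$. Its cost is at most $\operatorname{diam}(\mathcal W)\,m/n=O(H^2/(n\varepsilon^2))$.

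## 7 Conclusions and Future Remarks

For the neurons studied here, the activation determines the least transport cost of accurate learning up to constants. No choice of algorithm or Lipschitz metric lets (1) recover the dimension-free rate $n^{-1/2}$. Three questions remain.

- *Active constraints.* For $s>2$, our upper bound uses room around a minimizer. The exact exponent over all distributions is open.
- *Computation.* The optimal algorithm averages nonconvex empirical risk minimizers, and we make no claim that it is efficient.
- *Deep networks.* A factor of $H^2$ separates Theorem 3 from Remark 4. Theorem 3 also concerns the parameter metric, and a metric on functions may behave differently for wide networks.
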